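# Omitting one Pauli setting can exponentially increase the asymptotic error of low rank tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations by Acharya, Kypraios and Guţă suggest that a low rank state of $n$ qubits can be estimated from a small fraction of the $3^n$ Pauli settings with almost no loss of accuracy. We determine how large the loss can be. Like these authors, we share the samples equally among the chosen settings, and use the Frobenius mean square error in the limit of many samples $N$. For all large $n$ we construct a rank two state whose error is $O(2^n/N)$ with all settings, which is the optimal order, and $\Omega((5/2)^n/N)$ when one particular setting is left out. We deduce that every incomplete set of settings loses a factor $\Omega((5/4)^n)$ on some rank two state, and that a random set needs $\Omega(3^n)$ settings to avoid this. The exponent is sharp: over states of rank at most a fixed $r\ge2$, the smallest worst case loss of an incomplete set is $(5/4)^{n+o(n)}$. Our state has an exponentially small second eigenvalue, and we show that at fixed rank this is necessary for a single setting to matter.

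## 1. Introduction

State tomography is a standard way of checking what a quantum device has prepared. In ion trap experiments [1] each of $n$ qubits is measured along one of three axes, and the state is reconstructed from the counts of all $3^n$ settings. This soon becomes impractical. However, the states of interest often have low rank, and compressed sensing shows that such states are determined by far fewer expectation values than general ones [2].

Acharya, Kypraios and Guţă [3] asked whether the number of settings can be reduced *without losing statistical accuracy*. When $N$ samples are shared equally among the settings of a design $\mathcal S$, the mean square error (MSE) of an efficient estimator is

$$\mathbb E\|\hat\rho-\rho\|_2^2=\frac1N{\rm Tr}\big(I(\rho|\mathcal S)^{-1}G\big)+o(N^{-1}).\tag{1}$$

Here $I(\rho|\mathcal S)$ is the Fisher information of the rank $r$ model and $G$ represents the Frobenius norm. Their *relative error* $RE(\rho|\mathcal S)$ is the leading term of (1) divided by its value for the full design.

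In their simulations the relative error stays close to one after most settings are discarded. For states with equal nonzero eigenvalues in dimension $d=2^n$, they show that $O(r\log d)$ Haar random bases suffice, as do $O(r^2d\log^2d)$ random Pauli settings. They conjecture a spectral bound which would bring the latter number down to $O(\log d)$ at fixed rank. They also expect states with small eigenvalues to need even fewer settings.

In this paper we show that *no reduction at all* keeps the relative error bounded over all rank two states. Theorem 3.1 gives an explicit mixture of a GHZ-like state and a product state at which the full design has the optimal error, of order $2^n/N$. Deleting one setting raises the error to at least a constant times $(5/2)^n/N$. Theorem 3.2 extends the loss to every incomplete design, and Theorem 4.1 shows that the exponent cannot be increased. Together they give, for every fixed $r\ge2$,

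$$\min_{\mathcal S\subsetneq\{x,y,z\}^n}\ \sup_{{\rm rank}\,\rho\le r}RE(\rho|\mathcal S)=(5/4)^{n+o(n)}.\tag{2}$$

The closest earlier work is the sequel [4], on Haar random bases. It bounds the relative error using a number of bases inversely proportional to the smallest nonzero eigenvalue. It removes this dependence for a single qubit, and for an upper bound on the absolute error. Our results show that for the relative error of Pauli designs the dependence cannot be removed.

For pure states, a constant number of Haar random bases is now known to retain a constant fraction of the quantum Fisher information [5, 6], and suitably chosen Pauli bases achieve nearly optimal sample complexity [7]. Indispensable settings are known in other models. Every proper subset of a complete family of mutually unbiased bases has singular Fisher information at some pure state [5], and [8] uses pairs of states that at most three Pauli settings can distinguish. In those examples the remaining settings are blind to some parameter. In ours the Fisher information stays nonsingular, and the loss comes from nearly forbidden outcomes. The statistical importance of such outcomes is familiar from adaptive and minimax tomography [9, 10].

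## 2. Pauli Designs and the Relative Error

Let $\mathcal F=\{x,y,z\}^n$ be the full design. A *design* is a nonempty subset $\mathcal S\subset\mathcal F$, each of whose $k$ settings is measured $N/k$ times. We label the six Pauli eigenvectors by $\Omega=\{0,\infty,\pm1,\pm i\}$:

$$\langle e_0|=\langle0|,\qquad\langle e_\infty|=\langle1|,\qquad\langle e_\omega|=\tfrac1{\sqrt2}\big(\langle0|+\omega\langle1|\big)\quad(\omega=\pm1,\pm i).$$

The labels $\pm1$, $\pm i$ and $0,\infty$ belong to $x$, $y$ and $z$ respectively. A string $w\in\Omega^n$ thus records a setting $\mathbf s$ and one of its outcomes, and we write $w\in\mathbf s$. Let $e_w$ be the corresponding product vector and $P_w$ its projection, so that $\sum_wP_w=3^n\mathbf 1$. For a vector $a$ and a matrix $\Delta$ we put $a(w)=\langle e_w|a\rangle$ and $\Delta(w)=\langle e_w|\Delta|e_w\rangle$.

For a projection $\Pi$ of rank $r$, define

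$$T_\Pi=\{\Delta=\Delta^*:(\mathbf 1-\Pi)\Delta(\mathbf 1-\Pi)=0\}.$$

Its elements have rank at most $2r$. If $\rho$ has support $\Pi$, the tangent space of the rank $r$ model at $\rho$ is the traceless part of $T_\Pi$, of dimension $D=2rd-r^2-1$. The Fisher information is the quadratic form

$$I_\rho(\Delta|\mathbf s)=\sum_{w\in\mathbf s}\frac{\Delta(w)^2}{\rho(w)},\qquad I_\rho(\Delta|\mathcal S)=\frac1k\sum_{\mathbf s\in\mathcal S}I_\rho(\Delta|\mathbf s),\qquad\bar I_\rho(\Delta)=I_\rho(\Delta|\mathcal F).$$

If $\rho(w)=0$, then $\Delta(w)=0$ for all $\Delta\in T_\Pi$, and the term is omitted as in [4].

The coefficient in (1) is the sum of the reciprocal eigenvalues of $I_\rho(\cdot|\mathcal S)$ on the tangent space, taken with respect to the Frobenius inner product. We call it the *risk* $\mathcal R(\rho|\mathcal S)$, and allow the value $+\infty$. Then

$$RE(\rho|\mathcal S)=\mathcal R(\rho|\mathcal S)/\mathcal R(\rho|\mathcal F).$$

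All our results concern these quantities, so $N\to\infty$ is taken at fixed $n$. When all outcome probabilities are positive the model is regular, and the risk is a local asymptotic minimax lower bound for every estimator [11].

As a benchmark, Appendix A shows that for every state of rank at most $r$ and every design,

$$\mathcal R(\rho|\mathcal S)\ge(2^n-1)/r.\tag{3}$$

Below, $c$ and $C$ denote positive absolute constants, and $C_r$ a constant depending only on $r$. Their values may change from line to line.

## 3. A Lower Bound for the Relative Error

We split the qubits into a *head* of two qubits and a *tail* of $m=n-2$. On the head we use the vectors

$$h=|00\rangle+|10\rangle+i|01\rangle,\qquad g=\sigma_x^{\otimes2}h,\qquad f=\tfrac15\big(|0\rangle+2|1\rangle\big)^{\otimes2}.$$

On the tail we set $\zeta_{2l-1}=2^{-l}/100$, $\zeta_{2l}=i2^{-l}/100$ and $\theta_j=\tan\zeta_j$, and use

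$$\alpha=\bigotimes_{j=1}^m\big(|0\rangle+\theta_j|1\rangle\big),\qquad\beta=\sigma_x^{\otimes m}\alpha.$$

With $Z$ a normalising constant, define

$$\psi=\frac{h\otimes\alpha+g\otimes\beta}Z,\qquad\phi=f\otimes|0\rangle^{\otimes m},\qquad\rho_*=(1-3^{-n})|\psi\rangle\langle\psi|+3^{-n}|\phi\rangle\langle\phi|.\tag{4}$$

Let $\mathbf x=(x,\dots,x)$.

**Theorem 3.1.** *For all sufficiently large $n$, the state $\rho_*$ has rank two, gives positive probability to every outcome of every Pauli setting, and satisfies*

$$\mathcal R(\rho_*|\mathcal F)\le C\,2^n,\qquad\mathcal R(\rho_*|\mathcal F\setminus\{\mathbf x\})\ge c\,(5/2)^n.$$

The proof is in Appendix B, and the mechanism is as follows. For nonempty $A\subset[m]=\{1,\dots,m\}$, let $|A\rangle$ be the tail basis vector with ones on $A$, and put

$$\Delta_A=\tfrac1{\sqrt2}\big(|b_A\rangle\langle\phi|+|\phi\rangle\langle b_A|\big),\qquad b_A=\tfrac1{\sqrt3}\,h\otimes|A\rangle.\tag{5}$$

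These are orthonormal tangent vectors. A setting detects $\Delta_A$ only if it has no $z$ on $A$, which holds for a fraction $(2/3)^{|A|}$ of the settings. Summing the reciprocals over $A$ produces $(5/2)^m$.

On the other hand $\sigma_x^{\otimes n}\psi=\psi$, so half of the outcomes of $\mathbf x$ can come only from $\phi$. Their probabilities carry a factor $3^{-n}$, which compensates for the share $3^{-n}$ of samples that this setting receives. The head is chosen so that these outcomes detect both real and imaginary perturbations of $\phi$. The angles $\zeta_j$ prevent other settings from having similarly rare outcomes.

Averaging over local rotations of $\rho_*$ extends the conclusion to all designs.

**Theorem 3.2.** *For all sufficiently large $n$ the following hold.*

*(i) For every design $\mathcal S\ne\mathcal F$ there is a rank two state $\rho$, obtained from $\rho_*$ by single qubit Clifford unitaries, with $RE(\rho|\mathcal S)\ge c\,(5/4)^n$.*

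*(ii) If $\mathcal S$ is a uniformly random set of $k$ settings and $0<\delta<1$, then $RE(\rho_*|\mathcal S)\ge c\,\delta\,(5/4)^n$ with probability at least $1-k/3^n-\delta$.*

In particular, to have bounded relative error at $\rho_*$ with probability $0.99$, a random design must contain at least $(0.99-o(1))3^n$ settings. Hence neither the conjectured count $O(\log d)$ nor the count $O(r^2d\log^2d)$ of [3] extends to arbitrary spectra.

The spectral conjecture of [3] states that at fixed rank the eigenvalues of $\bar I_\rho$ stay bounded away from zero. It fails for a much simpler reason. With equal weights in (4) we have $\Delta_A(w)^2/\rho(w)\le4|b_A(w)|^2$, so $\bar I_\rho(\Delta_{[m]})\le4(2/3)^m$. This alone gives no bound on the relative error, which needs an upper bound for the full design as well.

## 4. A Matching Upper Bound

The next theorem shows that the exponent $5/4$ is optimal, and that the small eigenvalue in Theorem 3.1 is unavoidable.

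**Theorem 4.1.** *Fix $r$. For all sufficiently large $n$ and every state $\rho$ of rank at most $r$, the following hold.*

*(i) If $\mathcal S$ omits exactly one setting, then $RE(\rho|\mathcal S)\le(5/4)^n\exp(C_rn^{3/4})$.*

*(ii) The same bound holds with probability at least $1-\delta$ if $\mathcal S$ is a uniformly random set of $k\ge C_r(7/4)^n(n+\log(1/\delta))$ settings.*

*(iii) If $\mathcal S$ omits exactly one setting and the smallest nonzero eigenvalue $\lambda$ of $\rho$ exceeds $4r(7/12)^n$, then*

$$RE(\rho|\mathcal S)\le\big(1-4r(7/12)^n/\lambda\big)^{-1}.$$

The proof is in Appendix C. Part (i) and Theorem 3.2(i) give (2). By part (ii), keeping an exponentially small random fraction of the settings has the same worst case exponent, state by state, as deleting just one. By part (iii), deleting one setting is harmless for pure states, so two is the smallest rank at which the effect occurs.

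## 5. Comparison with the Coarse Grained Model

The effect depends on using the full counts. In the coarse grained model of [3], one records only the eigenvalue of a nontrivial Pauli observable $\sigma_{\mathbf b}$. Its Fisher information is ${\rm Tr}(\Delta\sigma_{\mathbf b})^2/(1-{\rm Tr}(\rho\sigma_{\mathbf b})^2)$. In that model, for any state of rank $r\le d/4$, omitting one observable increases the risk by a factor of at most $24$.

To see this, note that $\sum_{\mathbf b}{\rm Tr}(\Delta\sigma_{\mathbf b})^2=d\|\Delta\|_2^2$ on the tangent space, and that each term is at most $2r\|\Delta\|_2^2$. The risk with one observable omitted is therefore at most $2D(d^2-1)/d$.

Conversely $\sum_{\mathbf b}{\rm Tr}(\rho\sigma_{\mathbf b})^2\le d-1\le D/2$, so at most $3D/4$ observables have squared expectation above $2/3$. The tangent vectors orthogonal to these form a space of dimension at least $D/4$. On it the average information is at most $3d\|\Delta\|_2^2/(d^2-1)$. The risk with all observables is therefore at least $D(d^2-1)/(12d)$.

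## 6. Conclusions

With equal repetitions and many qubits, every incomplete Pauli design is exponentially less efficient than the full design at some rank two state. At fixed rank the best achievable worst case factor is $(5/4)^{n+o(n)}$. This is consistent with the simulations of [3], which use random states, and with its theorem for equal eigenvalues. It shows that any general guarantee on the relative error must restrict more than the rank.

The second eigenvalue of $\rho_*$ is at most $3^{-n}$, so we expect the asymptotic regime to require very large samples, and we make no claim about moderate $N$. It would be interesting to find the sample size at which the loss appears, and to know how much of it unequal repetitions can prevent.

## Appendix A. Two Bounds on the Fisher Information

We allow any state $\mu$ in the denominators of the Fisher form, and write $\|\cdot\|$ for the operator norm.

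**Lemma A.1.** *(i) If $\mu\ge\lambda\Pi$ with $\lambda>0$ and $\Delta\in T_\Pi$, then $I_\mu(\Delta|\mathbf s)\le2\|\Delta\|_2^2/\lambda$ for every $\mathbf s$.*

*(ii) If $\Delta$ is Hermitian and $\Delta(w)=0$ whenever $\mu(w)=0$, then $\|\Delta\|^2\le(7/4)^n\bar I_\mu(\Delta)$.*

Part (i) is the quantum Fisher information bound used in [3, 4]. Part (ii) rests on a variance bound for the linear inversion, or classical shadow, estimator [12, 13]. Such a bound with a base smaller than $2$ was obtained in [14], and would suffice for (2). We give a short direct proof with base $7/4$.

*Proof.* (i) Put $B=(\mathbf 1-\Pi/2)\Delta\Pi$. Then $\Delta=B\Pi+\Pi B^*$ and $\|B\|_2^2\le\|\Delta\|_2^2/2$. By Cauchy–Schwarz, $\Delta(w)^2\le4(BB^*)(w)\,\Pi(w)$. Divide by $\mu(w)\ge\lambda\Pi(w)$ and sum over $w\in\mathbf s$.

(ii) Let $\chi$ be a pure state with $|{\rm Tr}(\chi\Delta)|=\|\Delta\|$, and put $F(w)={\rm Tr}[\chi\bigotimes_j(3P_{w_j}-\mathbf 1)]$. The one qubit identity $\frac13\sum_\omega X(\omega)(3P_\omega-\mathbf 1)=X$ gives ${\rm Tr}(\chi\Delta)=3^{-n}\sum_w\Delta(w)F(w)$. By Cauchy–Schwarz it suffices to bound by $(7/4)^n$ the quantity

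$$3^{-n}\sum_w\mu(w)F(w)^2={\rm Tr}\big[V^{\otimes n}(\mu\otimes\chi\otimes\chi)\big],\qquad V=\tfrac13\sum_\omega P_\omega\otimes(3P_\omega-\mathbf 1)^{\otimes2}.$$

In terms of the swaps $S_{ab}$ of three qubits,

$$V=\tfrac12(S_{12}+S_{13}+S_{23})+S_{23}-\mathbf 1=\tfrac32Q_{\rm sym}-2Q_-.$$

Here $Q_{\rm sym}$ projects onto the symmetric subspace and $Q_-$ onto the singlet of qubits 2 and 3. These projections are orthogonal, so $|V|\le\frac32+\frac12Q_-$, and hence $V^{\otimes n}\le|V|^{\otimes n}\le(\frac32+\frac12Q_-)^{\otimes n}$.

For a set $A$ of sites with marginal $\chi_A$, the expectation of $Q_-^{\otimes A}$ is

$$2^{-|A|}{\rm Tr}\big(\chi_A\,\sigma_y^{\otimes A}\chi_A^T\sigma_y^{\otimes A}\big)\le2^{-|A|}.$$

Expanding the tensor power gives the bound $(\frac32+\frac14)^n$. ∎

To obtain (3), let $\Pi$ be the rank one projection onto a top eigenvector of $\rho$, so that $\rho\ge\Pi/r$. The traceless part of $T_\Pi$ is a subspace of the tangent space of dimension $2(d-1)$. By (i), the information on it is at most $2r\|\Delta\|_2^2$, and (3) follows from the min-max principle.

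## Appendix B. Proofs of Theorems 3.1 and 3.2

We write $w=(u,v)$ with $u\in\Omega^2$ and $v\in\Omega^m$. Let $|v|$ be the number of entries of $v$ in $\{\pm1,\pm i\}$, and likewise $|u|$. Put $\Omega_0=\Omega\setminus\{\infty\}$. We shall use

$$\sum_j|\zeta_j|\le\tfrac1{50},\qquad\sum_j|\theta_j|\le\tfrac1{25},\qquad0<|\theta_j|\le\min\big(\tfrac1{100},2^{-j/2}\big),\qquad1\le Z\le C.$$

No amplitude $f(u)$ vanishes, and

$$\phi(u,v)=2^{-|v|/2}f(u)\ \text{ if }v\in\Omega_0^m,\qquad\phi(u,v)=0\ \text{ otherwise.}$$

***The head.*** The numbers $\hat h(u)=2^{|u|/2}h(u)$ and $\hat g(u)=2^{|u|/2}g(u)$ are Gaussian integers of modulus at most $3$. For $u_1,u_2\in\Omega_0$ we have

$$\hat h(u_1,u_2)=1+u_1+iu_2,\qquad\hat h(\infty,u_2)=1,\qquad\hat h(u_1,\infty)=i,\qquad\hat h(\infty,\infty)=0.$$

We need three properties.

- **(H1)** The amplitude $h(u)$ vanishes exactly on $U=\{(\infty,\infty),(-1,0),(0,i)\}$. The vectors $e_u$, $u\in U$, span $h^\perp$. Also $h(0,0)=1$ and $g(0,0)=0$.
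- **(H2)** On the pair $\pm(1,1)$ the function $\hat h$ takes the values $2+i$ and $-i$. On the pair $\pm(1,-1)$ it takes the values $2-i$ and $i$. Each pair of values is linearly independent over $\mathbb R$.
- **(H3)** If $h(u)=\pm g(u)$, then $u\in\{\pm1\}^2$. In particular $h(u)$ and $g(u)$ never vanish together.

The first two are immediate. For (H3), note that $h+g$ is proportional to $(2+i)|{+}{+}\rangle-i|{-}{-}\rangle$, and $h-g$ to $(2-i)|{+}{-}\rangle+i|{-}{+}\rangle$. If exactly one entry of $u$ is $\pm1$, exactly one of the two terms contributes to the amplitude. If neither entry is $\pm1$, the two contributions have moduli in the ratio $\sqrt5$. In both cases the amplitude is nonzero.

***The zeros of $\psi$.*** No amplitude $\alpha(v)$ vanishes, and

$$\psi(u,v)=Z^{-1}2^{-|u|/2}\alpha(v)\big(\hat h(u)+\hat g(u)R(v)\big),\qquad R(v)=\frac{\beta(v)}{\alpha(v)}=\prod_jR_j(v_j).\tag{6}$$

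With $t_j=e^{2i\zeta_j}$, the factors are

$$R_j(0)=R_j(\infty)^{-1}=\theta_j=-i\,\frac{t_j-1}{t_j+1},\qquad R_j(\pm1)=\pm1,\qquad R_j(\pm i)=\pm i\,t_j^{\mp1}.$$

**Lemma B.1.** *If $w\notin\mathbf x$, then $\psi(w)\ne0$. If $w\in\mathbf x$ and $\prod_jw_j=-1$, then $\psi(w)=0$.*

*Proof.* The second claim follows from $\sigma_x^{\otimes n}\psi=\psi$. For the first, if $v\in\{\pm1\}^m$ then $R(v)=\pm1$ and (H3) applies. For other $v$ it suffices to show that $R(v)$ is transcendental, since $\hat h(u)$ and $\hat g(u)$ are algebraic and not both zero.

Let $L=\lceil m/2\rceil$, $X=\exp(i2^{-L}/50)$ and $Y=\exp(-2^{-L}/50)$. The Lindemann–Weierstrass theorem says that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent, so $X$ and $Y$ are. We have $t_{2l-1}=X^{2^{L-l}}$ and $t_{2l}=Y^{2^{L-l}}$. Thus $R(v)$ is a rational function of $X,Y$ over $\mathbb Q(i)$, and we need only check that this function is not constant.

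If some $v_j\in\{0,\infty\}$, take the smallest such $j$. The polynomial $t_j+1$ is coprime to all the other factors that occur, so it does not cancel. If there is no such $j$, the function is a monomial, and at least one of its exponents is a nonempty signed sum of distinct powers of two. Such a sum is nonzero. ∎

Since $\phi(w)\ne0$ for all $w\in\mathbf x$, the lemma shows that $\rho_*$ has rank two and that $\rho_*(w)>0$ for every $w$. In the rest of this appendix we drop the subscript $\rho_*$ from $I$.

***Bound on the information outside $\mathbf x$.*** We claim that for nonempty $A\subset[m]$,

$$3^{-n}\sum_{\mathbf s\ne\mathbf x}I(\Delta_A|\mathbf s)\le C\big((2/3)^{|A|}+m(2/3)^m\big).\tag{7}$$

An outcome $(u,v)$ contributes only if $\hat h(u)\ne0$, $v\in\Omega_0^m$, and $v_j\ne0$ for all $j\in A$. For such an outcome, $\Delta_A(u,v)^2\le C4^{-|v|}$ and

$$|\alpha(v)|=2^{-|v|/2}\prod_j|1+\theta_jv_j|\ge\tfrac12\,2^{-|v|/2}.$$

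By (6), its contribution to the left side of (7) is at most

$$C\,3^{-m}2^{-|v|}\,\big|\hat h(u)+\hat g(u)R(v)\big|^{-2}.\tag{8}$$

The weights $3^{-m}2^{-|v|}$ form a product probability distribution on $\Omega_0^m$. Each entry is $0$ with probability $1/3$, and is otherwise uniform on $\{\pm1,\pm i\}$.

We bound the modulus in (8) from below, using $|\hat h(u)|\ge1$ and $|\hat g(u)|\le3$. If $v$ has a zero entry, then $|R(v)|\le e^{1/25}/100$ and the modulus is at least $1/2$. If it has none, then

$$R(v)=\varepsilon e^{-2i\ell(v)},\qquad\varepsilon=\prod_jv_j,\qquad\ell(v)=\sum_j({\rm Im}\,v_j)\zeta_j.$$

Here $|\ell|\le1/50$, so $|\ell|\le|e^{-2i\ell}-1|\le3|\ell|$. If the Gaussian integer $\hat h(u)+\varepsilon\hat g(u)$ is nonzero, the modulus is at least $1-9/50$. Otherwise it equals $|\hat h(u)|\,|e^{-2i\ell}-1|\ge|\ell|$, and $\ell\ne0$ by Lemma B.1.

Summing (8) over the finitely many $u$ and over $v$, the left side of (7) is at most

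$$C(2/3)^{|A|}+C(2/3)^m\,\mathbb E\big[|\ell(v)|^{-2};\ \ell(v)\ne0\big],$$

where $v$ is uniform on $\{\pm1,\pm i\}^m$.

Each ${\rm Im}\,v_j$ is distributed as the difference of two fair bits. Hence $\ell$ is the difference of two independent uniform subset sums of the $\zeta_j$. These subset sums are distinct, so $\ell$ takes each value with probability at most $2^{-m}$. Moreover $100\cdot2^L\ell$ is a Gaussian integer of modulus at most $2^{L+1}$, where $L=\lceil m/2\rceil$. The expectation is therefore at most

$$C\,2^{-m}4^L\sum_{z\in\mathbb Z[i],\ 0<|z|\le2^{L+1}}|z|^{-2}\le Cm.$$

This proves (7).

***Lower bound for designs that omit $\mathbf x$.*** In this paragraph $A$ ranges over the sets with $1\le|A|\le4m/5$. For these, the right side of (7) is at most $C(2/3)^{|A|}$. Put $\nu_A=(3/2)^{|A|}$ and

$$W=\sum_A\nu_A=(5/2)^m\,\mathbb P\big(1\le{\rm Bin}(m,3/5)\le4m/5\big)\ge c(5/2)^n.$$

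Define $\Lambda(\mathbf s)=W^{-1}\sum_A\nu_A^2I(\Delta_A|\mathbf s)$. Then (7) gives

$$3^{-n}\sum_{\mathbf s\ne\mathbf x}\Lambda(\mathbf s)\le C.\tag{9}$$

A positive definite matrix $M$ satisfies $(M^{-1})_{aa}\ge1/M_{aa}$ in any orthonormal basis. Since the $\Delta_A$ are orthonormal, this and Cauchy–Schwarz show that every design satisfies

$$\mathcal R(\rho_*|\mathcal S)\ge\sum_A\frac1{I(\Delta_A|\mathcal S)}\ge W\Big(\frac1k\sum_{\mathbf s\in\mathcal S}\Lambda(\mathbf s)\Big)^{-1}.\tag{10}$$

Taking $\mathcal S=\mathcal F\setminus\{\mathbf x\}$ proves the lower bound in Theorem 3.1.

***Upper bound for the full design.*** We first need a fact about product states.

**Lemma B.2.** *Let $\gamma$ be a product vector of $m$ qubits with $\gamma(v)\ne0$ for all $v$. Let $a\perp\gamma$, and put $z_v=a(v)\overline{\gamma(v)}/|\gamma(v)|$. Then*

$$3^{-m}\sum_v({\rm Re}\,z_v)^2\ge\tfrac13\|a\|^2.$$

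*If also $\langle A|a\rangle=0$ whenever $|A|\le2$, then the same sum restricted to $v\notin\Omega_0^m$ is at least $\frac1{27}\|a\|^2$.*

*Proof.* We may assume $\gamma=\bigotimes_j\gamma_j$ with unit vectors $\gamma_j$. The sum equals $\frac12\|a\|^2+\frac12{\rm Re}\,B(a,a)$, where $B$ is the tensor product of the symmetric bilinear forms

$$B_j(p,q)=\frac13\sum_\omega\frac{\overline{\gamma_j(\omega)}^{\,2}}{|\gamma_j(\omega)|^2}\,p(\omega)q(\omega).$$

Since $B_j(\gamma_j,q)=\langle\gamma_j|q\rangle$, the matrix of $B_j$ in an orthonormal basis $(\gamma_j,\gamma_j^\perp)$ is ${\rm Diag}(1,\kappa_j)$ for some $\kappa_j$.

For a unit vector $p\perp\gamma_j$, write $|p\rangle\langle\gamma_j|+|\gamma_j\rangle\langle p|=\sum_sy_s\sigma_s$, where $\sum_sy_s^2=1$. Let $\pi_s$ and $1-\pi_s$ be the outcome probabilities of $\sigma_s$ in the state $\gamma_j$. Then

$$\frac{1+{\rm Re}\,B_j(p,p)}2=\frac1{12}\sum_{s\in\{x,y,z\}}y_s^2\Big(\frac1{\pi_s}+\frac1{1-\pi_s}\Big)\ge\frac13.$$

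Varying the phase of $p$ gives $|\kappa_j|\le1/3$. Hence $|B(a,a)|\le\|a\|^2/3$ on $\gamma^\perp$, which is the first claim.

For the second, $\frac13\sum_{\omega\in\Omega_0}P_\omega={\rm Diag}(1,2/3)$. The terms with $v\in\Omega_0^m$ therefore total at most $\sum_A(2/3)^{|A|}|\langle A|a\rangle|^2\le\frac8{27}\|a\|^2$. ∎

Let $\Pi$ be the support of $\rho_*$. Every element of $T_\Pi$ has the form

$$\Delta_{a,b}=|a\rangle\langle\psi|+|\psi\rangle\langle a|+|b\rangle\langle\phi|+|\phi\rangle\langle b|.$$

For a head outcome $u$ write $a_u=(\langle e_u|\otimes\mathbf 1)a$, and similarly $b_u$ and $\psi_u$. Let $U'=U\cup\{(0,0)\}$. We impose the following linear conditions.

- For $u\in U'$: $a_u\perp\psi_u$, and $\langle A|a_u\rangle=0$ when $|A|\le2$.
- For $u\in U$: $\langle A|b_u\rangle=0$ when $A=\emptyset$ or $|A|>m-2\sqrt m$.

There are $\exp(O(\sqrt n\log n))$ conditions. Assuming them, and writing $E=\bar I(\Delta_{a,b})$, we show that $\|a\|^2+\|b\|^2\le CE$.

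*Step 1: the vector $a$.* By (H1) and (H3), for $u\in U'$ the vector $\psi_u$ is a nonzero multiple of $\alpha$ or $\beta$. Lemma B.2 thus applies to $\psi_u$ and $a_u$. For $w=(u,v)$ with $v\notin\Omega_0^m$ we have $\phi(w)=0$, so

$$\frac{\Delta_{a,b}(w)^2}{\rho_*(w)}\ge\frac{4\big({\rm Re}\,a_u(v)\overline{\psi_u(v)}\big)^2}{|\psi_u(v)|^2}.$$

The lemma gives $\|a_u\|^2\le CE$. The four vectors $e_u$, $u\in U'$, form a basis of the head, so $\|a\|^2\le CE$.

Since $\rho_*\ge\frac12|\psi\rangle\langle\psi|$, we have $\bar I(\Delta_{a,0})\le8\|a\|^2$. Consequently

$$\bar I(\Delta_{0,b})\le2E+2\bar I(\Delta_{a,0})\le CE.\tag{11}$$

*Step 2: the part of $b$ orthogonal to $h$.* Write $b=h\otimes b'+b''$, where $b''\in h^\perp\otimes(\mathbb C^2)^{\otimes m}$. Fix $u\in U$ and a set $A$ with $1\le|A|\le m-2\sqrt m$. Consider the $4^{|A|}$ strings $v\in\Omega_0^m$ whose nonzero entries are exactly those in $A$. As $\psi_u$ is a bounded multiple of $\beta$,

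$$|\psi(u,v)|^2\le C2^{-|A|}\prod_{j\notin A}|\theta_j|^2\le C2^{-|A|}2^{-(m-|A|)^2/2}\le C2^{-|A|}4^{-m}.$$

Hence $\rho_*(u,v)\le C2^{-|A|}3^{-n}$. These outcomes therefore contribute to $\bar I(\Delta_{0,b})$ at least

$$c\sum_v\big({\rm Re}\,\overline{f(u)}b_u(v)\big)^2=c\,2^{|A|}\,\mathbb E\Big({\rm Re}\,\overline{f(u)}\sum_{A'\subset A}\langle A'|b_u\rangle\prod_{j\in A'}v_j\Big)^2\ge c\,|\langle A|b_u\rangle|^2.$$

In the expectation the $v_j$ are independent and uniform on $\{\pm1,\pm i\}$. The last inequality holds because $\mathbb Ev_j=\mathbb Ev_j^2=0$, which makes the terms for different $A'$ orthogonal.

Different sets $A$ use different outcomes. Summing over $A$ and using (11) gives $\|b_u\|^2\le CE$ for $u\in U$. By (H1), $\|b''\|^2\le CE$.

*Step 3: the setting $\mathbf x$.* Let $O$ be the set of $w\in\{\pm1\}^n$ with $\prod_jw_j=-1$. For $w\in O$ we have $\rho_*(w)=3^{-n}\phi(w)^2$, with $\phi(w)$ real and nonzero. Therefore

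$$\bar I(\Delta_{0,b})\ge4\sum_{w\in O}\big({\rm Re}\,b(w)\big)^2\ge2\sum_{(u,v)\in O}\big({\rm Re}\,h(u)b'(v)\big)^2-4\|b''\|^2.$$

For each $v\in\{\pm1\}^m$, the two heads $u$ with $(u,v)\in O$ form one of the pairs in (H2). Their two terms sum to at least $c|b'(v)|^2$. The vectors $e_v$ form an orthonormal basis of the tail, so (11) and Step 2 give $\|b'\|^2\le CE$.

Since $\|\Delta_{a,b}\|_2\le2\|a\|+2\|b\|$, we have shown that $\bar I(\Delta)\ge c\|\Delta\|_2^2$ on a subspace of the tangent space of codimension $\exp(O(\sqrt n\log n))$. So at most that many eigenvalues lie below $c$. Tangent vectors have rank at most $4$, so by Lemma A.1(ii) every eigenvalue is at least $\frac14(4/7)^n$. Hence

$$\mathcal R(\rho_*|\mathcal F)\le CD+e^{O(\sqrt n\log n)}(7/4)^n\le C2^n.$$

This completes the proof of Theorem 3.1. ∎

***Random and arbitrary designs.*** A uniformly random design of size $k$ contains $\mathbf x$ with probability $k/3^n$. By (9), the variable $k^{-1}\sum_{\mathbf s\in\mathcal S\setminus\{\mathbf x\}}\Lambda(\mathbf s)$ has mean at most $C$, so it exceeds $C/\delta$ with probability at most $\delta$. Together with (10) and Theorem 3.1, this proves Theorem 3.2(ii).

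For part (i), identify $\mathcal F$ with $\mathbb Z_3^n$. Each translation by $\mathbf t\in\mathbb Z_3^n$ is implemented by single qubit Clifford unitaries that permute the axes cyclically. Thus there is a rotated copy $\rho_{\mathbf t}$ of $\rho_*$ with

$$\mathcal R(\rho_{\mathbf t}|\mathcal S)=\mathcal R(\rho_*|\mathcal S+\mathbf t),\qquad\mathcal R(\rho_{\mathbf t}|\mathcal F)=\mathcal R(\rho_*|\mathcal F).$$

Exactly $3^n-k>0$ values of $\mathbf t$ satisfy $\mathbf x\notin\mathcal S+\mathbf t$. Any given setting lies in $\mathcal S+\mathbf t$ for at most $\min(k,3^n-k)$ of these values. The average of $k^{-1}\sum_{\mathbf s\in\mathcal S+\mathbf t}\Lambda(\mathbf s)$ over them is therefore at most

$$\frac{\min(k,3^n-k)}{k(3^n-k)}\sum_{\mathbf s\ne\mathbf x}\Lambda(\mathbf s)\le\frac2{3^n}\sum_{\mathbf s\ne\mathbf x}\Lambda(\mathbf s)\le C.$$

For some $\mathbf t$, inequality (10) then gives $\mathcal R(\rho_{\mathbf t}|\mathcal S)\ge c(5/2)^n$. This proves Theorem 3.2(i). ∎

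## Appendix C. Proof of Theorem 4.1

We bound the risk with an arbitrary state $\mu$ in the denominators, by induction on the number of qubits. We then choose $\mu$ so that no single setting carries much information.

***Bound for one qubit.***

**Lemma C.1.** *Let $\tau$ and $\mu$ be qubit states with $\mu$ of full rank, and let $K=\frac13\sum_\omega\frac{\tau(\omega)}{\mu(\omega)}P_\omega$. Then $K\ge\frac23\mathbf 1$ and ${\rm Tr}\,K^{-1}\le\frac52$.*

*Proof.* Since ${\rm Tr}(\mu K)=1$, the larger eigenvalue of $K$ is at least $1$. It therefore suffices to prove the first claim. By linearity we may take $\tau$ pure, with Bloch vector $t$. Let $\chi$ be a pure state with Bloch vector $y$, and let a superscript $a$ denote deletion of coordinate $a$. Applying Cauchy–Schwarz within each setting,

$${\rm Tr}(\chi K)\ge\frac13\sum_s\Big(\sum_{\omega\in s}\sqrt{\tau(\omega)\chi(\omega)}\Big)^2=\frac16\Big(3+t\cdot y+\sum_{a=1}^3|t^a||y^a|\Big).$$

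The vectors $p=t-y$ and $q=t+y$ are orthogonal, and by continuity we may assume that every $p^a\ne0$. We have $|t^a|^2-|y^a|^2=p^a\cdot q^a$ and $|t^a|+|y^a|\ge|p^a|$. Hence

$$(|t^a|-|y^a|)^2\le\frac{(p^a\cdot q^a)^2}{|p^a|^2}=|q^a|^2-\frac{(p\times q)_a^2}{|p^a|^2}\le|q^a|^2-\frac{(p\times q)_a^2}{|p|^2}.$$

Summing over $a$ gives $4-2\sum_a|t^a||y^a|\le|q|^2=2+2\,t\cdot y$. Thus ${\rm Tr}(\chi K)\ge2/3$. ∎

***Induction on the number of qubits.*** Consider $m$ qubits, a full rank state $\mu$, a projection $\Pi$ of rank at most $r$, and a unit vector $\varphi$ in its range. Give $T_\Pi$ the inner product defined by $\bar I_\mu$. Let $M_m$ be the supremum, over these choices, of the squared Hilbert–Schmidt norm of the real linear map $\Delta\mapsto\Delta\varphi$. This squared norm is $\sum_i\|\Delta_i\varphi\|^2$ for any $\bar I_\mu$-orthonormal basis $(\Delta_i)$ of $T_\Pi$.

**Lemma C.2.** $M_n\le(5/2)^n\exp(C_rn^{3/4})$.

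*Proof.* By Lemma A.1(ii) the map has squared operator norm at most $(7/4)^m$, so $M_m\le2^{m+1}(7/4)^m$ is finite. It suffices to prove, for $m$ large in terms of $r$, that

$$M_m\le\tfrac52\big(1+C_rm^{-1/4}\big)M_{m-1}+8r(7/4)^m.\tag{12}$$

Write $\Pi=\Phi\Phi^*$ for an isometry $\Phi$ on $\mathbb C^{r'}$ with $r'\le r$, and write $\varphi=\Phi\xi$.

*Choice of a qubit.* We use the chain rule argument of Brandão and Harrow [15]. Consider the classical-quantum state

$$\sum_{w\in\Omega^m}|w\rangle\langle w|\otimes\frac{\Phi^*P_w\Phi}{3^mr'}.$$

The mutual information between its two parts is at most $\log r$. By the chain rule, there is an index $i$ for which the mutual information between $w_i$ and the quantum part, conditional on $z=(w_1,\dots,w_{i-1})$, is at most $(\log r)/m$. Put

$$E_z=3^{-(i-1)}\Phi^*(P_z\otimes\mathbf 1)\Phi,\qquad E_{z\omega}=3^{-i}\Phi^*(P_z\otimes P_\omega\otimes\mathbf 1)\Phi,$$

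so that $\sum_zE_z=\mathbf 1$. Let $\tau_z$ be the state of qubit $i$ given the outcome $z$ on $\Pi/r'$, chosen arbitrarily if $E_z=0$. The quantum Pinsker inequality gives

$$\sum_{z,\omega}\big\|E_{z\omega}-\tfrac13\tau_z(\omega)E_z\big\|_1\le r\sqrt{2(\log r)/m}.\tag{13}$$

We now reorder the qubits so that qubit $i$ comes first. Put

$$\Phi_\omega=(\langle e_\omega|\otimes\mathbf 1)\Phi,\qquad W_\omega=\Phi_\omega^*\Phi_\omega=3\sum_zE_{z\omega}.$$

Let $p_\omega={\rm Tr}[\mu(P_\omega\otimes\mathbf 1)]$, $\epsilon=m^{-1/4}$ and $q_\omega=p_\omega+\epsilon$. With bars denoting complex conjugation, define

$$H=\sum_\omega\frac{\bar P_\omega\otimes W_\omega}{3q_\omega},\qquad H_0=\sum_z\bar K_z\otimes E_z,\qquad K_z=\sum_\omega\frac{\tau_z(\omega)}{3q_\omega}P_\omega.$$

The numbers $q_\omega/(1+2\epsilon)$ are the outcome probabilities of a full rank qubit state. Lemma C.1 therefore gives $K_z\ge\frac29\mathbf 1$ and ${\rm Tr}\,K_z^{-1}\le\frac52(1+2\epsilon)$.

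By (13), $\|H-H_0\|\le C_rm^{-1/4}$. Since $H_0\ge\frac29\mathbf 1$, it follows that $H\ge(1-C_rm^{-1/4})H_0$. Also $H_0^{-1}\le\sum_z\bar K_z^{-1}\otimes E_z$, by taking a Schur complement in

$$\sum_z\begin{pmatrix}\bar K_z&\mathbf 1\\\mathbf 1&\bar K_z^{-1}\end{pmatrix}\otimes E_z\ge0.$$

Writing $\eta_j=|j\rangle\otimes\xi$, we conclude that for large $m$

$$\sum_{j=0,1}\langle\eta_j|H^{-1}|\eta_j\rangle\le\tfrac52\big(1+C_rm^{-1/4}\big).\tag{14}$$

*Removal of the qubit.* Define $\xi_{\omega j}=(3q_\omega)^{-1}(\langle\bar e_\omega|\otimes\mathbf 1)H^{-1}\eta_j$. The definition of $H$ gives, for $j,l\in\{0,1\}$,

$$\sum_\omega\langle e_\omega|l\rangle\,W_\omega\xi_{\omega j}=\delta_{jl}\,\xi,\qquad\sum_\omega3q_\omega\|\Phi_\omega\xi_{\omega j}\|^2=\langle\eta_j|H^{-1}|\eta_j\rangle.\tag{15}$$

Write $\Delta\in T_\Pi$ as $B\Phi^*+\Phi B^*$, and put $B_\omega=(\langle e_\omega|\otimes\mathbf 1)B$. Then

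$$\Delta_\omega:=(\langle e_\omega|\otimes\mathbf 1)\Delta(|e_\omega\rangle\otimes\mathbf 1)=B_\omega\Phi_\omega^*+\Phi_\omega B_\omega^*$$

lies in $T_{\Pi_\omega}$, where $\Pi_\omega$ projects onto the range of $\Phi_\omega$. If $\mu_\omega$ is the state of the other $m-1$ qubits given the outcome $\omega$ on $\mu$, then

$$\bar I_\mu(\Delta)=\sum_\omega\frac1{3p_\omega}\bar I_{\mu_\omega}(\Delta_\omega).$$

Thus $\Delta\mapsto(\Delta_\omega)_\omega$ embeds $T_\Pi$ isometrically in the correspondingly weighted direct sum of the spaces $T_{\Pi_\omega}$.

The ranges of the $\Phi_\omega$ together span a space of dimension at most $2r$. Let $Q$ project onto its orthogonal complement. The first identity in (15) gives

$$(\langle j|\otimes Q)\Delta\varphi=(\langle j|\otimes Q)B\xi=\sum_\omega QB_\omega W_\omega\xi_{\omega j}=\sum_\omega Q\Delta_\omega\Phi_\omega\xi_{\omega j}.$$

The last expression defines a map on the whole direct sum. Its squared Hilbert–Schmidt norm is at most $M_{m-1}\sum_\omega3p_\omega\|\Phi_\omega\xi_{\omega j}\|^2$, and restriction to a subspace cannot increase it. By (14), (15) and $p_\omega\le q_\omega$, the map $\Delta\mapsto(\mathbf 1\otimes Q)\Delta\varphi$ contributes at most the first term of (12).

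The orthogonal component $\Delta\mapsto(\mathbf 1\otimes(\mathbf 1-Q))\Delta\varphi$ has real rank at most $8r$ and squared operator norm at most $(7/4)^m$. It contributes at most the second term. ∎

***From the full design to reduced designs.*** Let $\rho$ have support $\Pi$ of rank $r'\le r$. Adapting a device from [4], put

$$\mu=\tfrac13\big(\rho+\Pi/r'+\mathbf 1/d\big).$$

Then $I_\rho(\Delta|\mathbf s)\ge\frac13I_\mu(\Delta|\mathbf s)$ for $\Delta\in T_\Pi$.

Take an $\bar I_\mu$-orthonormal basis of the tangent space and extend it to such a basis $(\Delta_i)$ of $T_\Pi$. Since $\|\Delta\|_2^2\le2\|\Delta\Pi\|_2^2$ on $T_\Pi$, the sum of the reciprocal eigenvalues of $\bar I_\mu$ on the tangent space is at most $\sum_i\|\Delta_i\|_2^2\le2rM_n$.

Consequently, any design with

$$I_\mu(\cdot|\mathcal S)\ge\tfrac12\bar I_\mu\quad\text{on the tangent space}\tag{16}$$

has $\mathcal R(\rho|\mathcal S)\le12rM_n$. By Lemma C.2 and (3), it then has $RE(\rho|\mathcal S)\le(5/4)^n\exp(C_rn^{3/4})$.

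It remains to verify (16). Both parts of Lemma A.1, together with $\|\Delta\|_2^2\le2r\|\Delta\|^2$, give

$$I_\mu(\Delta|\mathbf s)\le6r\|\Delta\|_2^2\le\Gamma\,\bar I_\mu(\Delta),\qquad\Gamma=12r^2(7/4)^n.$$

If one setting is omitted, then $I_\mu(\cdot|\mathcal S)\ge(1-3^{-n}\Gamma)\bar I_\mu$. So (16) holds for large $n$, which proves part (i).

For part (ii) we use the matrix Chernoff bound for sampling without replacement [16]. Suppose a finite family of positive $D\times D$ matrices has mean $\mathbf 1$ and norms at most $\Gamma$. Then the mean of a uniformly random subfamily of size $k$ is at least $\frac12\mathbf 1$, except with probability at most $De^{-k/(8\Gamma)}$. Apply this to the forms $I_\mu(\cdot|\mathbf s)$ in an $\bar I_\mu$-orthonormal basis of the tangent space. It gives (16) with probability at least $1-\delta$ once $k\ge8\Gamma\log(D/\delta)$.

For part (iii), apply Lemma A.1 to $\rho$ itself. This gives $I_\rho(\Delta|\mathbf s)\le(4r/\lambda)(7/4)^n\bar I_\rho(\Delta)$. Omitting one setting therefore leaves

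$$I_\rho(\cdot|\mathcal S)\ge\big(1-4r(7/12)^n/\lambda\big)\bar I_\rho,$$

and taking traces of inverses completes the proof. ∎
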